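# THE EXACT ORDER OF SIMULTANEOUS APPROXIMATION BY SQUASHING NETWORKS WITH ONE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks $\sum a_j\sigma(w_jx+b)$ on $[0,1]$, where $\sigma$ is the squashing function and all neurons share the threshold $b$. For prescribed nonnegative weights we prove a Müntz theorem whose exponent depends on $b$. For almost every $b<0$ we find the exact simultaneous approximation order of every finite set of such weights. For almost every $b>0$, equally spaced weights give the optimal Sobolev order even if their step does not tend to zero. For free real weights and almost every $b$, we prove a Bernstein inequality of order $n$, an inverse theorem, and a lower bound without logarithmic loss.

2020 *Mathematics Subject Classification.* 41A17, 41A25, 41A27, 41A28, 41A30.

*Key words and phrases.* simultaneous approximation, squashing function, Müntz theorem, Bernstein inequality, neural network.

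## 1. Introduction

Let $\sigma(x)=1/(1+e^{-x})$ be the squashing function. A network with $n$ neurons and one threshold $b$ has the form

$$F(x)=\sum_{j=1}^n a_j\sigma(w_jx+b). \tag{1}$$

Such networks are the standard means of obtaining high approximation orders from a smooth transfer function. Hornik [9] proved their density, and Mhaskar [12] used them to obtain the order $n^{-m}$ for functions with $m$ derivatives. Hahm [7] considered the weights $0,h,\dots,nh$ and a threshold at which no derivative of $\sigma$ vanishes. For sufficiently small $h$, he approximated $f\in C^m[0,1]$ and its derivatives simultaneously, with errors $O(\omega(f^{(r)},n^{-1/2})+n^{-1})$.

In [7, 12] the weights tend to zero, so the network is a perturbed polynomial. Two questions remain. Which other sets of weights can be used, and with what order? Can weights adapted to $f$ do better than polynomials?

For the first question, the known results concern particular choices of parameters. Chui and Li [2] proved density for integer weights and integer thresholds. Fu and Wang [4] and Li, Mao and Xu [10] constructed dictionaries of optimal order with varying thresholds. For the powers $x^\lambda$, by contrast, the Müntz and Müntz–Jackson theorems treat arbitrary exponents [1, 5]. For the second question, the lower bounds of Maiorov and Meir [11] and Goebbels [6] lose at least a logarithmic factor. Goebbels also showed that some proposed inverse estimates are false, and pointed to the lack of a Bernstein inequality.

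This paper addresses both questions for the networks (1). For $W\subset[0,\infty)$ put

$$\nu(W)=\sum_{w\in W}(1+w)^{-\alpha},\qquad \alpha=\begin{cases}1,& b\ge0,\\[2pt] \dfrac{\pi}{2\arctan(\pi/|b|)},& b<0.\end{cases} \tag{2}$$

Assuming $0\in W$, we prove the following.

(a) For every $b$, the networks with weights in $W$ are dense in $C[0,1]$ if and only if $\nu(W)=\infty$ (Theorem 3.5). Thus the weights $0,1,2,\dots$ suffice exactly when $b\ge0$, and their square roots suffice exactly when $b\ge-\pi$.

(b) For almost every $b<0$ and every finite $W$, the exact order for $C^m[0,1]$ in the $C^r$ norm is $\nu(W)^{r-m}$ (Theorem 3.4).

(c) For the weights of [7] with bounded $h$, the exact order in Sobolev norms is $(h+1/n)^{m-r}$ for almost every $b<0$ and $n^{r-m}$ for almost every $b>0$ (Theorem 3.9). In uniform norms the same holds, except that we lose a factor $n^\varepsilon$ when $b>0$ and $h\log n$ is unbounded.

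(d) For almost every $b$, all networks (1) satisfy a Bernstein inequality of order $n$, with no restriction on weights or coefficients. Hence $n^{r-m}$ is the exact order for free weights, and an inverse theorem holds (Theorems 3.11 and 3.12).

We do not remove the logarithm for networks whose thresholds are also free.

Applying a Blaschke product to an annihilating functional is the classical route to Müntz's theorem [1]. After the substitution $x=e^u$, part (a) is related to the completeness of translates on the whole line, studied by Zalik [15] and Faxén [3]. The choice of a radius in Lemma 3.10 is in the spirit of Wiman–Valiron theory.

## 2. Preliminaries

The letters $c,C$ stand for positive constants which may change from line to line. Unless stated otherwise, they depend only on $b$ and the positive integer $m$. We write $A\asymp B$ if $cB\le A\le CB$.

Let $\mathcal N(W)$ be the span of $\{\sigma(wx+b):w\in W\}$, and let $\Sigma_n$ be the set of all networks (1) with $a_j,w_j\in\mathbb R$. We call $W$ *admissible* if $0\in W\subset[0,\infty)$. In that case $\mathcal N(W)$ is also spanned by the functions $\phi(wx)$, where
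$$\phi(x)=1-\sigma(x+b).$$

Let $X^m_\infty=C^m[0,1]$ and let $X_2^m$ be the $L^2$ Sobolev space of order $m$ on $[0,1]$. Their norms are $\|f\|_{m,p}=\sum_{r\le m}\|f^{(r)}\|_p$, where always $p\in\{2,\infty\}$. For a set $V$ closed under scalar multiplication put
$$E_p^{m,r}(V)=\sup_{\|f\|_{m,p}\le1}\ \inf_{F\in V}\|f-F\|_{r,p}.$$
Approximating the error a second time gives

$$E_p^{m,0}(V+V)\le E_p^{m,r}(V)\,E_p^{r,0}(V). \tag{3}$$

We use two classical facts. If $V$ is a linear space of dimension $n$ and $r<m$, then $E^{m,r}_p(V)\ge cn^{r-m}$ [14]. By Jackson's theorem, for $f\in X_p^m$ and $d\ge1$ there is a polynomial $P$ of degree at most $d$ with

$$\|f^{(r)}-P^{(r)}\|_p\le Cd^{\,r-m}\|f\|_{m,p},\qquad 0\le r\le m. \tag{4}$$

The poles of $\sigma(z+b)$ are $\zeta_k=-b+i\pi k$ with $k$ odd, and $\sigma'(z+b)=-\sum_k(z-\zeta_k)^{-2}$. Write $\zeta_1=\rho e^{i\theta}$ with $0<\theta<\pi$. Then $\rho\ge\pi$ and $\alpha=\max(1,\pi/(2\theta))$. The Taylor coefficients $\sigma_j=\sigma^{(j)}(b)/j!$ satisfy

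$$\sigma_j=-\sum_k\zeta_k^{-j-1}=-2\rho^{-j-1}\cos((j+1)\theta)+O(|\zeta_3|^{-j}),\qquad j\ge1. \tag{5}$$

We call $b$ *regular* if $\sigma_j\neq0$ for all $j$ and $|\cos j\theta|^{1/j}\to1$. This is a quantitative form of the non-vanishing point of [7].

**Lemma 2.1.** *Almost every $b$ is regular. If $b$ is regular, then $|\sigma_j|\ge e^{-C(j+1)}$ for all $j$.*

*Proof.* Each $\sigma^{(j)}$ has at most countably many real zeros. The set of $\theta\in(0,\pi)$ with $|\cos j\theta|<j^{-2}$ has measure $O(j^{-2})$, so the Borel–Cantelli lemma gives the first claim. The second follows from (5). □

For example, $b=q\pi$ is regular for every rational $q\ne0,\pm1$. Indeed, $\sigma^{(j)}$ is a nonzero integer polynomial in $\sigma$, and $e^\pi$ is transcendental. Moreover $e^{2i\theta}\in\mathbb Q(i)$ is not a root of unity, so Baker's theorem gives $|\cos j\theta|\ge cj^{-C}$.

Next we relate a network to a rational function. Fix $\delta>0$ with $3\delta<\min(\theta,\pi-\theta)$, and fix $\rho_1\in(\rho,|\zeta_3|)$. Let $\Gamma$ be the boundary of
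$$\{|\zeta|<\rho_1\}\cup\{|\arg\zeta|<2\delta\}\cup\{|\arg(-\zeta)|<2\delta\},$$
and let $Z=\{z\ne0:\delta/2<|\arg z|<\pi-\delta/2\}$.

**Lemma 2.2.** *There is a finite complex measure $\mu$ on $\Gamma$ such that the operator*

$$\mathcal TR(z)=-\sum_{k=\pm1}\frac z{\zeta_k^2}R'\Big(\frac z{\zeta_k}\Big)+\int_\Gamma R\Big(\frac z\zeta\Big)d\mu(\zeta),\qquad |\arg z|\le\delta, \tag{6}$$

*has the following properties.*

(a) $\mathcal Tz^j=j\sigma_jz^j$ *for* $j\ge1$.

(b) *If $F$ is given by* (1) *and $R(z)=\sum_j a_jw_jz/(1-w_jz)$, then $\mathcal TR(z)=zF'(z)$.*

(c) *If $R$ is holomorphic in $Z$, then $|\mathcal TR(z)|\le C\sup\{|R(u)|:u\in Z,\ |u|\le|z|\}$.*

*Proof.* The function $\psi(y)=\sigma'(y+b)+\sum_{k=\pm1}(y-\zeta_k)^{-2}$ is holomorphic on and inside $\Gamma$, and is $O(|y|^{-2})$ there. With $d\mu=\psi(\zeta)d\zeta/(2\pi i)$, Cauchy's formula gives
$$y\sigma'(y+b)=-\sum_{k=\pm1}\frac{y}{(y-\zeta_k)^2}+\int_\Gamma\frac{y/\zeta}{1-y/\zeta}\,d\mu(\zeta).$$
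Comparing Taylor coefficients gives (a), and putting $y=w_jz$ gives (b). The points $z/\zeta$ lie in $Z$, and so do discs of radius $c|z|$ about $z/\zeta_{\pm1}$. Hence Cauchy's estimate gives (c). □

## 3. Main results

We first treat prescribed weights, beginning with an estimate valid for both signs of $b$. We then show that it is sharp for $b<0$ and improve it for $b>0$. Free weights come last.

**Lemma 3.1.** *Let $b\in\mathbb R$, $m\ge0$, and let $W$ be admissible. If a functional $\Lambda$ of norm at most $1$ on $C^m[0,1]$ vanishes on $\mathcal N(W)$, then*
$$|\sigma_j\Lambda(x^j)|\le Ce^{-c\nu(W)},\qquad j\ge0.$$

*Proof.* Put $\vartheta=\pi/(2\alpha)$, $\Omega_0=\{|\arg(w-1)|<\vartheta\}$ and $\Omega=\Omega_0\cup\{|w|<3\}$. No pole $\zeta_k$ lies in the disc $|y|<\pi$ or in the sector $|\arg y|<\vartheta$. If $w\in\Omega_0$ and $0\le x\le1$, then $wx$ has distance at least $x\sin\vartheta$ from the complement of this sector. Since $|wx|\ge3$ forces $x\ge3/|w|$, the distance from $wx$ to the poles is at least $c/(1+|w|)$ for all $w\in\Omega$.

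Therefore $\Phi(w)=\Lambda(\sigma(w\,\cdot+b))$ is holomorphic in $\Omega$, and $\Phi(w)(w+4)^{-2m-1}$ is bounded there. Since $\Phi$ vanishes on $W$, Lindelöf's principle gives
$$|\Phi(z)|\le C\exp\Big(-\sum_{w\in W}g_\Omega(z,w)\Big),\qquad |z|\le1,$$
where $g_\Omega$ is the Green function. For $w>2$,
$$g_\Omega(2,w)\ge g_{\Omega_0}(2,w)=\log\frac{(w-1)^\alpha+1}{(w-1)^\alpha-1}\ge 2(w-1)^{-\alpha}.$$
Harnack's inequality for $w\ge5/2$ and compactness for $w\le5/2$ give $g_\Omega(z,w)\ge c(1+w)^{-\alpha}$ for $|z|\le1$. The numbers $\sigma_j\Lambda(x^j)$ are the Taylor coefficients of $\Phi$, so Cauchy's estimate finishes the proof. □

**Theorem 3.2.** *Let $b$ be regular and let $W$ be finite and admissible. For every $f\in X_p^m$ there is $F\in\mathcal N(W)$ such that*
$$\|f^{(r)}-F^{(r)}\|_p\le C\nu(W)^{r-m}\|f\|_{m,p},\qquad 0\le r\le m.$$

*Proof.* The moduli of the coefficients of a polynomial $P$ of degree at most $d$, where $d\ge1$, have sum at most $e^{Cd}\|P\|_2$. Lemmas 2.1 and 3.1 and the Hahn–Banach theorem give

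$$\inf_{F\in\mathcal N(W)}\|P-F\|_{m,\infty}\le e^{Cd-c\nu(W)}\|P\|_2. \tag{7}$$

Take $P$ from (4) with $d=\lceil c'\nu(W)\rceil$ and $c'$ small. □

For $b<0$, all but $O(\nu(W))$ dimensions of $\mathcal N(W)$ are concentrated near the origin.

**Lemma 3.3.** *Let $b<0$. There is $\gamma\in(1/2,1)$ such that, for every finite admissible $W$, the space $\mathcal N(W)$ has a subspace $V$ of codimension at most $C\nu(W)$ on which*

$$\int_{1/2}^1|F(x)|^2x^{2\gamma-1}dx\le\int_0^{1/2}|F(x)|^2x^{2\gamma-1}dx. \tag{8}$$

*Proof.* The function $K(s)=\int_0^\infty\phi(x)x^{s-1}dx$ is holomorphic for $\operatorname{Re}s>0$. Choose $\gamma$ so that $K$ has no zero on the line $\operatorname{Re}s=\gamma$. Since $b<0$, we can choose $\theta'$ with $\theta<\theta'<\arg\zeta_3<\pi/2$. Rotating the path to $\arg x=\theta'$ crosses only the pole $\zeta_1$, so
$$K(\gamma+iT)=-2\pi i\,\zeta_1^{\gamma-1+iT}+O(e^{-\theta'T}),\qquad T\to+\infty.$$
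The conjugate formula holds as $T\to-\infty$.

Put $k(u)=e^{\gamma u}\phi(e^u)$ and $k_0(u)=e^{\alpha u/2}/(1+e^{2\alpha u})$. With $\hat k(T)=\int k(u)e^{iTu}du$ we have
$$\hat k(T)=K(\gamma+iT),\qquad \hat k_0(T)=\frac{\theta}{\sin(\pi/4+i\theta T)}.$$
The quotient $\hat k/\hat k_0$ is continuous and has no zeros. At $\pm\infty$ it equals $c_\pm\rho^{iT}+o(1)$ with $c_\pm\ne0$. It therefore defines a bounded invertible Fourier multiplier $U$ on $L^2(\mathbb R)$ with $Uk_0=k$.

The quotient is also uniformly continuous, so it is a uniform limit of its convolutions with Fejér kernels. Each of the corresponding multipliers moves supports by a bounded distance. Hence for every $\varepsilon>0$ there is $L$ such that

$$\|UG\|_{L^2(-1,\infty)}\le\varepsilon\|G\|_{L^2(\mathbb R)}+\|U\|\,\|G\|_{L^2(-L,\infty)}. \tag{9}$$

Let $F$ be a combination of the $\phi(wx)$ with $w\in W\setminus\{0\}$. Then $e^{\gamma u}F(e^u)=UG$, where $G$ is a combination of the $k_0(u+\log w)$. With $y=e^{\alpha u}$ and $\lambda_w=w^{-\alpha}$, we have $G=y^{1/2}g(y)$, where $g$ is a combination of the even functions $(y^2+\lambda_w^2)^{-1}$. Also $|G|^2du=\alpha^{-1}|g|^2dy$.

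The span of the functions $(y\pm i\lambda_w)^{-1}$ in $L^2(\mathbb R)$ has the Takenaka–Malmquist orthonormal basis, whose elements have squared moduli $\lambda_w/(\pi(y^2+\lambda_w^2))$. On this span, the quadratic form $\int_{|y|>e^{-\alpha L}}|g|^2dy$ therefore has trace at most
$$2\sum_w\min(1,e^{\alpha L}\lambda_w)\le C(L)\nu(W).$$
At most $C(L)\varepsilon^{-2}\nu(W)$ of its eigenvalues exceed $\varepsilon^2$. So $\|G\|_{L^2(-L,\infty)}\le\varepsilon\|G\|_{L^2(\mathbb R)}$ on a subspace of at most that codimension. There (9) gives $\|UG\|_{L^2(-1,\infty)}\le C\varepsilon\|UG\|_{L^2(\mathbb R)}$, and a small fixed $\varepsilon$ yields (8). □

**Theorem 3.4.** *Let $b<0$ be regular and $0\le r<m$. Then, uniformly over all finite admissible sets $W$,*
$$E_p^{m,r}(\mathcal N(W))\asymp\nu(W)^{r-m}.$$

*Proof.* The upper bound is Theorem 3.2. For the lower bound we work in $\mathcal H=L^2([0,1],x^{2\gamma-1}dx)$. If $f$ is supported in $[1/2,1]$ and $F$ satisfies (8), then
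$$\|f\|_{\mathcal H}\le\|f-F\|_{\mathcal H,[1/2,1]}+\|F\|_{\mathcal H,[0,1/2]}\le\sqrt2\,\|f-F\|_{\mathcal H}.$$

Choose an integer $q\asymp\nu(W)$ which is at least twice the codimension of $V$. Place scaled copies $e_1,\dots,e_q$ of a smooth bump on $q$ equal subintervals of $[1/2,1]$, and normalize them in $\mathcal H$. Let $\mathcal P$ be the orthogonal projection onto $\mathcal N(W)$.

The combinations $f$ of the $e_i$ with $\mathcal Pf\in V$ form a space of dimension at least $q/2$. Taking traces, we get $\sum_i\|e_i-\mathcal Pe_i\|_{\mathcal H}^2\ge q/4$. Averaging over signs, we find

$$f=q^{-1/2}\sum_{i=1}^q\pm e_i\qquad\text{with}\qquad\|f-\mathcal Pf\|_{\mathcal H}\ge\tfrac12. \tag{10}$$

Since $\|f\|_{m,\infty}\le Cq^m$ and $\|\cdot\|_{\mathcal H}\le\|\cdot\|_p$, the case $r=0$ follows. The other cases follow from (3) and the upper bound for $E_p^{r,0}$. □

The density theorem needs no regularity assumption.

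**Theorem 3.5.** *Let $b\in\mathbb R$, $m\ge0$, and let $W$ be admissible. Then $\mathcal N(W)$ is dense in $C^m[0,1]$ if and only if $\nu(W)=\infty$ and $\sigma^{(j)}(b)\ne0$ for $1\le j\le m$.*

*Proof.* Assume both conditions. By Lemma 3.1, the closure of $\mathcal N(W)$ contains every $x^j$ with $\sigma_j\ne0$. These exponents include $0,\dots,m$. Since $|\cos j\theta|+|\cos((j+1)\theta)|\ge\sin\theta$, formula (5) shows that they also include one of any two large consecutive integers. Müntz's theorem applied to $f^{(m)}$, followed by integration, gives density.

Conversely, if $\sigma^{(j)}(b)=0$, then $F^{(j)}(0)=0$ for all networks. It remains to consider $\nu(W)<\infty$.

We claim that, for each finite admissible $W'\subset W$, inequality (8) holds with a fixed $\gamma\ge1/2$ on a subspace of $\mathcal N(W')$ of bounded codimension. Given this, (10) holds for each $W'$ with a fixed $q$. As there are only $2^q$ choices of signs, one $f$ works for all $W'$, and density fails.

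For $b<0$ the claim is Lemma 3.3. Let $b\ge0$, and discard finitely many weights so that $\sum2/w\le1/256$. Let $P=\sum a_we^{-wx}$ be a finite sum, and put
$$\hat P(\tau)=\int_0^\infty P(x)e^{-i\tau x}dx,\qquad B(\tau)=\prod_w\frac{w-i\tau}{w+i\tau}.$$
Then $B\overline{\hat P}$ is the transform of another such sum $P^*$. Plancherel's theorem gives
$$\int_0^\infty x\,(|P|^2+|P^*|^2)\,dx=\frac1{2\pi}\int_{\mathbb R}\sum_w\frac{2w}{w^2+\tau^2}\,|\hat P|^2d\tau\le\frac1{256}\int_0^\infty|P|^2dx.$$
Applied to the translates of $P$, this shows that $I(t)=\|P\|_{L^2(t,\infty)}$ satisfies $I(t+1/4)\le I(t)/8$.

Now $F=\sum a_w\phi(wx)=\sum_{l\ge1}(-1)^{l-1}e^{-bl}P(lx)$. Hence $\|e^bF-P\|_{L^2(1/4,\infty)}\le I(1/4)/7$, and
$$\|e^bF\|_{L^2(1/2,1)}\le\big(\tfrac18+\tfrac17\big)I(\tfrac14)\le\big(\tfrac78-\tfrac17\big)I(\tfrac14)\le\|e^bF\|_{L^2(1/4,1/2)}.$$
This is (8) with $\gamma=1/2$. □

For $b>0$ and $W=\{0,1,\dots,n\}$, Theorem 3.2 gives only a logarithmic order. To improve it we divide by the entire function
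$$D(s)=\sum_{l\ge1}(-1)^{l-1}e^{-bl}l^s.$$
The next lemma does this without locating the zeros of $D$. We write $\|M\|_{(u)}$ for the $L^2$ norm of $M$ on the line with real part $u$.

**Lemma 3.6.** *Let $b>0$ and $t\ge1$. If $M$ belongs to the Hardy space $H^2$ of a half-plane $\operatorname{Re}s>t'$ with $t'<t$, then*
$$\|M\|_{(4t/3)}\le e^{Ct}\,t^{-t}\,\|DM\|_{(t)}.$$

*Proof.* Put $D_*(s)=t^{-s}D(s)$. Then $|D_*|\le e^{Ct}$ for $0\le\operatorname{Re}s\le3t$. The mean value theorem of Montgomery and Vaughan [13] states that
$$\int_{T_0}^{T_0+L}\Big|\sum_l a_ll^{iT}\Big|^2dT=\sum_l|a_l|^2\,(L+O(l))$$
whenever $\sum l|a_l|^2<\infty$. For $|a_l|=e^{-bl}(l/t)^t$ we have $\sum|a_l|^2\ge e^{-Ct}$. We also have $\sum l|a_l|^2\le Ct\sum|a_l|^2$, because $|a_{l+1}/a_l|\le e^{-b/2}$ for $l\ge2t/b$. So every segment of length $C_1t$ on the line $\operatorname{Re}s=t$ contains a point where $|D_*|\ge e^{-Ct}$.

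Consider the subharmonic functions $z\mapsto t^{-1}\log|D_*(tz+iT_0)|$ in the strip $0<\operatorname{Re}z<3$. They are uniformly bounded above, and each is at least $-C$ at some point of a fixed compact set. Such a family is bounded in $L^1_{\rm loc}$ [8, Theorem 4.1.9]. Hence the mean of $\log|D_*|$ over the disc with center $s_0=4t/3+iT_0$ and radius $t/3$ is at least $-Ct$.

Put $G=D_*M$. By subharmonicity of $\log|M|$ and Jensen's inequality, $|M(s_0)|^2$ is at most $e^{Ct}$ times the mean of $|G|^2$ over that disc. Integrating in $T_0$ and using the three lines theorem, we get
$$\|M\|_{(4t/3)}\le e^{Ct}\sup_{t\le u\le5t/3}\|G\|_{(u)}\le e^{Ct}\max\Big(\|G\|_{(t)},\ \|G\|_{(t)}^{2/3}\|G\|_{(3t)}^{1/3}\Big).$$
Since $\|G\|_{(3t)}\le e^{Ct}\|M\|_{(4t/3)}$, the lemma follows. □

For a finite admissible $W$ and $\xi\ge1$, put
$$S=S(W,\xi)=\sum_{w\in W}\frac{1+w}{(w+\xi)^2}.$$

**Lemma 3.7.** *Let $b>0$ be regular. There are $\varepsilon,A>0$, depending only on $b$ and $m$, with the following property. Suppose $S\ge A$, and let $J$ be the largest multiple of $4$ not exceeding $\varepsilon S$. If a functional $\Lambda$ on $X_2^m$ vanishes on $\mathcal N(W)$ and satisfies $|\Lambda f|\le\sum_{r\le m}\xi^{-r}\|f^{(r)}\|_2$, then*
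$$|\Lambda g|\le\Big(\frac{J+\tau}{4J\xi}\Big)^J\|g\|_{L^2(\mathbb R)}$$
*for every $g\in L^2(\mathbb R)$ with spectrum in $[-\tau,\tau]$.*

*Proof.* We take $\varepsilon\le1$, and $A$ so large that $J\ge4m+4$. The constants below do not depend on $\varepsilon$. Put $\beta=b/2$ and $\omega=w+b$, and let $\|\cdot\|_*$ be the $H^2$ norm of the half-plane $\operatorname{Re}w>-\beta$. In this half-plane $|\omega|\ge\max(|w|,\beta)$.

*Step 1: the zeros.* Since $\phi(y)=\sum_l(-1)^{l-1}e^{-bl}e^{-ly}$, Plancherel's theorem gives

$$\Big\|\int_0^1\phi^{(r)}(wx)\psi(x)\,dx\Big\|_*\le C\sum_l l^re^{-\beta l}\,\|\psi\|_2\le e^{C(r+1)}\,r!\,\|\psi\|_2. \tag{11}$$

Write $\Lambda f=\sum_{r\le m}\xi^{-r}\int_0^1 f^{(r)}\psi_r$ with $\|\psi_r\|_2\le1$. Put
$$\Phi(w)=\Lambda(\phi(w\,\cdot)),\qquad\Phi_1=\Phi/(1+\omega/\xi)^m,\qquad\Psi=\Phi/\omega^J,\qquad Y=\|\Psi\|_*.$$
By (11), $\|\Phi_1\|_*\le C$ and $Y<\infty$. Both $\Phi_1$ and $\Psi$ are divisible by the Blaschke product $B(w)=\prod_{v\in W}(w-v)/(w+v+b)$. On the line $\operatorname{Re}w=\lambda\ge-\beta/2$,
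$$|B(w)|\le\exp\Big(-2(\lambda+\beta)\sum_{v\in W}\frac{v+\beta}{(|\omega|+v)^2}\Big)\le\exp\big(-c(\lambda+\beta)S\min(1,\xi^2/|\omega|^2)\big).$$

Put $k=(J-m)/2$. Where $|\omega|\le\xi$, we have $|\Psi|\le e^{-c(\lambda+\beta)S}|\Psi/B|$. Where $|\omega|=\xi y$ with $y\ge1$, we have
$$|\Psi|\le2^m\xi^{-J}y^{-2k}e^{-c(\lambda+\beta)S/y^2}\,|\Phi_1/B|.$$
Using $e^{-x}\le(k/x)^k$ and $J/4\le k\le J\le S$, we obtain

$$\|\Psi\|_{(\lambda)}\le e^{CJ}(\lambda+\beta)^{-k}\Delta,\qquad\text{where}\quad\Delta=e^{-cS}Y+\xi^{-J}\varepsilon^{J/4}. \tag{12}$$

By the Paley–Wiener theorem, $\Psi(w)=\int_0^\infty e^{-wX}u(X)\,dX$, and (12) bounds $\|e^{-\lambda X}u\|_{L^2(0,\infty)}$. It follows that

$$\|X^au\|_{L^2(0,\infty)}\le e^{CJ}J^a\Delta\qquad\text{for integers }-J/4-1\le a\le J. \tag{13}$$

For $a\ge0$, use $X^a\le(CJ)^ae^{\beta X/2}$ and $\lambda=-\beta/2$. For $a=-j<0$, use
$$X^{-2j}=\frac{4^j}{(2j-1)!}\int_0^\infty\lambda^{2j-1}e^{-2\lambda X}d\lambda,$$
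together with $2k-2j\ge1$ and $J^{2j-1}/(2j-1)!\le e^J$.

*Step 2: division by $D$.* The two functionals
$$f\mapsto\sum_l(-1)^{l-1}e^{-bl}\Lambda(f(l\,\cdot)),\qquad f\mapsto\int_0^\infty u(X)\Big(b-\frac d{dX}\Big)^Jf(X)\,dX$$
agree on $f=e^{-wX}$. Both are continuous in the norm $\max_{j\le J}\sup_{X\ge0} e^{-\beta X/2}|f^{(j)}(X)|$. By Fourier inversion and approximation, they agree on $X^s$ for $\operatorname{Re}s>J$. With $M(s)=\Lambda(x^s)$ and $[s]_j=s(s-1)\cdots(s-j+1)$, this reads
$$D(s)M(s)=\sum_{j=0}^J\binom Jj(-1)^jb^{J-j}[s]_j\int_0^\infty u(X)X^{s-j}dX.$$
By (13), the identity continues analytically to the line $\operatorname{Re}s=t:=3J/4-1/2$.

The function $M_1(s)=M(s)(s+J)^{-J}$ belongs to $H^2$ of $\operatorname{Re}s>m$. On the line $\operatorname{Re}s=t$ we have $|[s]_j|\le J^{j-J}|s+J|^J$. So (13) and Plancherel's theorem for the Mellin transform give $\|DM_1\|_{(t)}\le e^{CJ}J^{-J/4}\Delta$. Since $4t/3\le J-1/2$, Lemma 3.6 gives

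$$\|M_1\|_{(J-1/2)}\le e^{CJ}J^{-J}\Delta. \tag{14}$$

*Step 3: absorbing $Y$.* By Taylor's formula there is $\psi\in L^2[0,1]$ such that

$$\Lambda f=\sum_{j<J}\frac{f^{(j)}(0)}{j!}\Lambda(x^j)+\int_0^1f^{(J)}\psi\,dx,\qquad f\in X_2^J. \tag{15}$$

For $\operatorname{Re}s>J-1/2$ this gives $M(s)=[s]_J\int_0^1x^{s-J}\psi\,dx$, and there $|s+J|^J\le(5e)^J|[s]_J|$. Thus (14) bounds $\psi$. Next, (12) gives $|\Phi|\le e^{CJ}\Delta$ for $|w|\le\beta/4$, and the Taylor coefficients of $\Phi$ are $-\sigma_j\Lambda(x^j)$. With Lemma 2.1 we conclude that

$$\|\psi\|_2\le e^{CJ}J^{-J}\Delta,\qquad|\Lambda(x^j)|\le e^{CJ}\Delta\quad(j<J). \tag{16}$$

Insert $f=\phi(w\,\cdot)$ in (15). By (11) and (16), $Y\le e^{CJ}\Delta$. For small $\varepsilon$ we have $e^{CJ-cS}\le1/2$, so the definition of $\Delta$ gives $\Delta\le2\xi^{-J}\varepsilon^{J/4}$.

Finally let $\|g\|_{L^2(\mathbb R)}=1$. Then $|g^{(j)}(0)|\le\tau^{j+1/2}$ and $\|g^{(J)}\|_2\le\tau^J$. Since $1/j!\le e^JJ^{-j}$, formulas (15) and (16) give
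$$|\Lambda g|\le\big(C\varepsilon^{1/4}(1+\tau/J)/\xi\big)^J.$$
It remains to require $C\varepsilon^{1/4}\le1/4$. □

**Theorem 3.8.** *Let $b>0$ be regular. There is $A=A(b,m)$ such that, if $S=S(W,\xi)\ge A$, then for every $f\in X_p^m$ there is $F\in\mathcal N(W)$ with*
$$\|f^{(r)}-F^{(r)}\|_p\le CN_p^{\,r-m}\|f\|_{m,p},\qquad0\le r\le m,$$
*where $N_2=\xi S$ and $N_\infty=(\xi S)^{1-A/S}$.*

*Proof.* Let $\|f\|_{m,p}=1$ and $N=J\xi\asymp\xi S$.

Let $p=2$. Extend $f$ boundedly to the Sobolev space on $\mathbb R$, and split its spectrum dyadically as $f=f_\infty+\sum_\tau g_\tau$, where $\tau=N,N/2,\dots$ and $\tau\ge1$. Here $g_\tau$ has spectrum in $[-\tau,\tau]$ and norm at most $C\tau^{-m}$, and $\|f_\infty^{(r)}\|_2\le CN^{r-m}$.

Let $\Lambda$ vanish on $\mathcal N(W)$ and have norm at most $1$ with respect to $\sum_{r\le m}N^{-r}\|f^{(r)}\|_2$. Since $(J+\tau)/(4N)\le\min(1/2,J\tau/N)$, Lemma 3.7 gives
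$$|\Lambda g_\tau|\le C2^{-J}(J\tau/N)^{m+1}\tau^{-m}\le C\tau N^{-m-1}.$$
Hence $|\Lambda f|\le CN^{-m}$, and the Hahn–Banach theorem gives $F$.

Let $p=\infty$. Use Lemma 3.7 with $m+1$ in place of $m$, and put $\tau=N^{1-(2m+1)/J}$. A de la Vallée Poussin mean of a compactly supported extension of $f$ gives $g$ with spectrum in $[-\tau,\tau]$, $\|g\|_{L^2(\mathbb R)}\le C$ and $\|f^{(r)}-g^{(r)}\|_\infty\le C\tau^{r-m}$. Moreover
$$\Big(\frac{J+\tau}{4N}\Big)^J\le\max\big((2\xi)^{-J},(\tau/N)^J\big)\le CN^{-2m-1}.$$
So some $F\in\mathcal N(W)$ satisfies $\|g-F\|_{m,\infty}\le C\|g-F\|_{m+1,2}\le CN^{-m}$. For large $A$ we have $\tau\ge cN_\infty$. □

We can now say how the order of the networks of [7] depends on the step $h$.

**Theorem 3.9.** *Let $b$ be regular, $0\le r<m$, $n\ge2$ and $0<h\le h_0$. Put $E_p=E_p^{m,r}(\mathcal N(\{0,h,\dots,nh\}))$. The following hold with constants independent of $n$ and $h$.*

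(a) *If $b<0$, then $E_2\asymp E_\infty\asymp(h+1/n)^{m-r}$.*

(b) *If $b>0$, then $E_2\asymp n^{r-m}$, and $cn^{r-m}\le E_\infty\le C_\varepsilon n^{r-m+\varepsilon}$ for every $\varepsilon>0$. If also $h\le h_0/\log n$, then $E_\infty\asymp n^{r-m}$.*

*Proof.* For $b<0$ we have $\alpha>1$ and $\nu(W)\asymp\min(n,1/h)$, so (a) is Theorem 3.4.

The lower bounds in (b) hold for every space of dimension $n+1$. For the upper bounds, fix a large $K$, let $n$ be large in terms of $K$, and put $\xi=\max(1,nh/K)$. If $nh\le K$, then $S\ge n/(1+K)$. Otherwise
$$S\ge\sum_{n/K\le j\le n}\frac1{4jh}\ge\frac{\log K}{8h}.$$
In both cases $S\ge A$ and $c(K)n\le\xi S\le n+1$, so Theorem 3.8 applies. The factor $(\xi S)^{A/S}$ is bounded if $nh\le K$ or $h\le h_0/\log n$. In the remaining case it is at most $(n+1)^{8Ah_0/\log K}$. □

From now on the weights are arbitrary real numbers. The coefficients may be huge and the neurons may cancel, so the key estimate must involve only the values of the network.

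**Lemma 3.10.** *Let $b$ be regular or $b=0$. Every $F\in\Sigma_n$ satisfies*
$$|F(z)|\le e^{Cn}\|F\|_\infty\qquad\text{for }|z|\le2,\ |\arg z|\le\delta.$$

*Proof.* Let $R$ be as in Lemma 2.2, and put $G(z)=zF'(z)=\mathcal TR(z)$. If $b=0$, we first replace each $\sigma(wx)$ by $\frac12+\frac12(\sigma(wx)-\sigma(-wx))$. This at most triples $n$ and makes $R$ odd.

We may assume $R\not\equiv0$. Write $R(z)=az^{d_0}\prod_i(1-z/z_i)^{\epsilon_i}$, with $d_0\ge1$, $\epsilon_i=\pm1$ and at most $2n$ factors. The poles are real. Put $t_i=\log|z_i|$ and
$$\ell(t)=\log|a|+d_0t+\sum_i\epsilon_i(t-t_i)_+,\qquad q(t)=\sum_ie^{-|t-t_i|}.$$
Then $\ell'$ is an integer, $|\ell'|\le n$, $|q'|\le q\le2n$ and $\int_{\mathbb R} q\le4n$. For $|z|=e^t$ with $t\notin\{t_i\}$,

$$R(z)=a_tz^{\ell'(t)}\prod_i(1-u_i)^{\epsilon_i},\qquad|a_tz^{\ell'(t)}|=e^{\ell(t)},\qquad\sum_i|u_i|=q(t). \tag{17}$$

Here $a_t$ is locally constant, and $u_i$ is whichever of $z/z_i$ and $z_i/z$ has modulus less than $1$. Since the poles are real, there is $C_0\ge1$ such that $\log|R(z)|\le\ell(t)+C_0q(t)$ for $z\in Z$. Put
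$$v(t)=\sup_{s\le t}\big(\ell(s)+C_0q(s)\big).$$
This function is nondecreasing, has Lipschitz constant at most $Cn$, and tends to $-\infty$ as $t\to-\infty$. By Lemma 2.2(c), $|G|\le e^{v(0)+Cn}$ in the sector of the lemma. We shall prove that

$$\max_{[0,1]}|G|\ge e^{v(0)-Cn}. \tag{18}$$

*Step 1: a scale at which $R$ resembles a monomial.* Let $L\ge5+\log\rho$ and $0<\eta\le1/(4C_0)$ be constants to be chosen, and put $K=C_0+e^{2L}/\eta$. Choose $t_0<-2L$ with $v(-2L)-v(t_0)=5nK$. Since $\int q\le4n$, there is $t\in(t_0,-2L)\setminus\{t_i\}$ with $v'(t)>Kq(t)$.

As $v'(t)>0$, the functions $v$ and $\ell+C_0q$ agree at $t$, and so do their derivatives. Hence $d:=\ell'(t)>e^{2L}q(t)/\eta$, and in particular $1\le d\le n$. On $[t,t+2L]$ we have $q\le\eta d$, and this interval contains at most $\eta d$ of the $t_i$. So $|\ell'-d|\le\eta d$ there. Consequently $\ell+C_0q$ increases on this interval and equals $v$.

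Put $\tau=t+L<-L$. Then $\ell(\tau)\ge v(0)-C(L,\eta)n$. In Steps 2 and 3 we replace $R(z)$ by $e^{-\ell(\tau)}R(e^\tau z)$, and change $G,\ell,q,v$ accordingly. Thus

$$\ell(0)=0,\quad\text{and on }[-L,L]:\quad q\le\eta d,\quad|\ell'-d|\le\eta d,\quad v=\ell+C_0q. \tag{19}$$

Since $e^{\tau+1}\rho\le1$, inequality (18) follows if $|G(x)|\ge e^{-Cd}$ for some $x\in(0,e\rho]$.

*Step 2: large $d$.* In this step the constants do not depend on $L$ or $\eta$. Put $Q=1+\eta d$ and $\kappa=\log(\rho_1/\rho)\in(0,2)$. Suppose that $|G(\rho x)|\le(e^{-\kappa}x)^d$ on $I=[1/e,e]$. Let
$$g(z)=-\rho^{-1}\sum_\pm e^{\pm2i\theta}zR'(e^{\pm i\theta}z)$$
be the first term of $G(\rho z)$ in (6). At $z=x\in I$ the integral term is at most $Ce^{v(\log x-\kappa)}$. So (19) gives $|x^{-d}g(x)|\le e^{CQ-\kappa d}$ on $I$.

Let $\Pi$ be the monic polynomial whose zeros are the poles of $R$ with $|t_i|\le4$. Its degree is at most $e^4q(0)\le CQ$. By (17) and (19), the function $H=z^{-d}R\Pi$ is holomorphic and bounded by $e^{CQ}$ on $e^{-3}\le|z|\le e^3$. Since $z^{1-d}R'\Pi^2=(dH+zH')\Pi-zH\Pi'$, the function
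$$z^{-d}g(z)\,\Pi(e^{i\theta}z)^2\,\Pi(e^{-i\theta}z)^2$$
is holomorphic and bounded by $de^{CQ}$ on $e^{-2}\le|z|\le e^2$. On $I$ it is at most $e^{CQ-\kappa d}$. By the two constants theorem, it is at most $de^{CQ-cd}$ on $1/e\le|z|\le e$.

For each zero $z_i$ of $\Pi$ we have $\int_{-1}^1\log\big|e^s-|z_i|\big|\,ds\ge-C$. Hence there is $s\in[-1,1]$ such that $|\Pi|\ge e^{-CQ}$ on $|z|=e^s$. Let $R=\sum\gamma_jz^j$ be the Laurent expansion on this circle. The Laurent coefficients of $g$ are $-2\rho^{-1}j\cos((j+1)\theta)\gamma_j$, so

$$|j\gamma_j\cos((j+1)\theta)|\le d\,e^{CQ-cd+|j-d|}. \tag{20}$$

On the other hand, Jensen's formula shows that $\log|H|$ has nonnegative mean on $|z|=1$. Thus the Laurent coefficients of $H$ satisfy $\sum|H_k|\ge1$, as well as $|H_k|\le e^{CQ-3|k|}$. So $|H_k|\ge e^{-CQ}$ for some $|k|\le CQ$. The moduli of the coefficients of $\Pi$ have sum at most $e^{CQ}$. It follows that $|\gamma_j|\ge e^{-CQ}$ for some $j$ with $|j-d|\le CQ$.

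If $\eta$ is at most a small constant $\eta_0$ and $d$ is large, then $d/2\le j\le2d$, and (20) gives
$$|\cos((j+1)\theta)|\le Ce^{-cd/2}.$$
For regular $b$ this is false once $d$ exceeds a constant $d_1=d_1(b)$. The same is true for $b=0$, since then $j$ is odd and the cosine has modulus $1$. So for $d>d_1$ our supposition fails, and $|G|\ge e^{-(\kappa+1)d}$ somewhere on $\rho I$.

*Step 3: $d\le d_1$.* Let $\eta d_1\le1/2$. By (19), no $t_i$ lies in $[-L,L]$, and $\ell'=d$ there. By (17),
$$R(z)=a_0z^d\big(1+O(\eta d_1)\big)\qquad\text{for }e^{-L}\le|z|\le1,$$
with $|a_0|=1$. For $z\in Z$ with $|z|\le e^{-L}$ we have $|R(z)|\le e^{v(-L)}\le Ce^{-L}$. Lemma 2.2, applied to $R-a_0z^d$, gives
$$|G(1)-a_0d\sigma_d|\le C(\eta d_1+e^{-L}).$$
For regular $b$ we have $\sigma_d\ne0$. For $b=0$ and small $\eta$, the oddness of $R$ forces $d$ to be odd, and again $\sigma_d\ne0$ by (5). We now fix $L$ large and $\eta\le\eta_0$ small, depending only on $b$. Then $|G(1)|\ge c$. This completes the proof of (18).

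*Step 4: return to $F$.* Undo the normalization, and let $M=\max_{[0,1]}|G|=|G(x_0)|$. By (18), $|G|\le e^{Cn}M$ in the sector, so $|G'|\le e^{Cn}M/x_0$ on $[x_0/2,x_0]$. Thus $G$ keeps its sign and satisfies $|G|\ge M/2$ on $[(1-e^{-Cn})x_0,x_0]$. Integrating $F'=G/x$ over this interval gives $M\le e^{Cn}\|F\|_\infty$. Finally, integrate $F'$ along the circular arc from $|z|$ to $z$. □

**Theorem 3.11.** *Let $b$ be regular or $b=0$. For every $F\in\Sigma_n$, $r\ge1$ and $0<x<1$,*
$$|F^{(r)}(x)|\le r!\,\Big(\frac{Cn}{x\sqrt{1-x}}\Big)^r\|F\|_\infty,$$
*where $C$ depends only on $b$.*

*Proof.* Let $\|F\|_\infty=1$. Fix an ellipse with foci $1/4$ and $1$ inside the sector of Lemma 3.10. Let $g$ be the Green function of the complement of $[1/4,1]$ with pole at infinity. By Lemma 3.10 and the maximum principle, $\log|F|\le Cng$ inside the ellipse.

For $1/2\le x<1$, the disc $|z-x|\le c\sqrt{1-x}/n$ lies in the ellipse, and $g\le C/n$ on it. Cauchy's estimate gives the claim. For $x<1/2$, apply this case to $F(2x\,\cdot)\in\Sigma_n$ at the point $1/2$. □

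A single neuron with a large weight shows that the factor $1/x$ cannot be omitted. Theorems 3.2 and 3.11 together answer the second question of the introduction.

**Theorem 3.12.** *Let $b$ be regular.*

(a) *For $0\le r<m$ we have $E_\infty^{m,r}(\Sigma_n)\asymp n^{r-m}$. For each $f$, one network attains the upper bound for all $r$.*

(b) *Let $s>0$ be a non-integer, and suppose that $F_n\in\Sigma_n$ satisfy $\|f-F_n\|_\infty=O(n^{-s})$. Then, on every compact interval $I\subset(0,1)$, the function $f$ belongs to the Hölder class $C^s(I)$, and*
$$\max_I|f^{(r)}-F_n^{(r)}|=O(n^{r-s}),\qquad0\le r<s.$$

(c) *If $f$ vanishes near $0$ and $1$, then networks as in* (b) *exist if and only if $f\in C^s[0,1]$.*

*Proof.* (a) The upper bound is Theorem 3.2 for an admissible set of $n$ weights in $[0,1]$.

For the lower bound let $f(x)=\cos(Knx)$ with $K$ large. If $F\in\Sigma_n$ and $\|f-F\|_\infty\le1/2$, then $\|F\|_\infty\le3/2$, while $|F'|\ge Kn/\pi$ somewhere in $[1/3,2/3]$. For a large constant $K$ this contradicts Theorem 3.11. Since $\|f\|_{m,\infty}\le Cn^m$, the case $r=0$ follows. The other cases follow from (3), because $\Sigma_n+\Sigma_n=\Sigma_{2n}$.

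(b) The difference $U_N=F_{2N}-F_N$ lies in $\Sigma_{3N}$. By Theorem 3.11, $\max_I|U_N^{(r)}|=O(N^{r-s})$ for every $r$. Summing over $N=n,2n,4n,\dots$ gives the existence of $f^{(r)}$ and the stated estimate for $r<s$. For $r=\lfloor s\rfloor$ and $x,y\in I$,
$$|f^{(r)}(x)-f^{(r)}(y)|=O\Big(|x-y|+\sum_{k\ge0}2^{k(r-s)}\min(1,2^k|x-y|)\Big)=O(|x-y|^{s-r}).$$

(c) One direction is (b). The other follows from (7) and Jackson's theorem for Hölder classes. □
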